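# Frugal Judge: Risk Control at Every Step with Near-Minimax Human Queries under Arbitrary Model Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI classifier that escalates some cases to a human can be retrained on the answers, but each update changes the model whose error rate must be certified. Zhang et al. (2026) control the marginal risk of such a system at each time step. Their guarantee relies on counterfactual replays and does not bound the number of human queries. We construct a judge that keeps their guarantee for every learner, without replaying the learner or withholding any label from it. With high probability, its risk given the past is also at most the tolerance $\epsilon$ at all times simultaneously. In $T$ steps it makes only $\tilde O(\epsilon^{-1/3}T^{2/3})$ more queries than an oracle that knows the data distribution and always uses the best safe mixture of thresholds on all models released so far. We prove a lower bound of the same order, up to logarithms, which holds even for a frozen model and a time-averaged risk constraint. Thus arbitrary model updates and safety at every step together raise the minimax excess number of queries by at most a polylogarithmic factor.

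## 1 Introduction

A system that combines an AI model with a human reviewer must limit both wrong decisions and human labels. The labels it buys can also improve the model. This makes calibration difficult: the model keeps changing, it has been trained on the available labels, and no label arrives for the cases the system answers itself.

Zhang et al. (2026) address this problem with the CARE pipeline. For an i.i.d. stream with binary labels, their Theorem 1 and Corollary 1 bound the probability of a wrong decision by $\epsilon$ at each fixed time. The proof needs order-invariant offline training and replays of the learner and its acquisition policy, and the guarantee is an average over histories. Their stated goal is to minimize human queries subject to safety, but the theorem gives no query bound. In fact, their rule can make $T/2$ unnecessary queries in $T$ steps (Remark 2). This leaves a question: *how many human queries does safety at every step cost when the model keeps learning from all of them?*

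A natural approach is to recalibrate on $n$ fresh labels every $w$ steps. For fixed $\epsilon$, this spends about $Tn/w$ queries on calibration, $T/\sqrt n$ on safety margins, and $w$ on using outdated models. That accounting gives $T^{3/4}$ at best.

We obtain $T^{2/3}$ by measuring *differences* of risks. A mixture of two safe policies can be made to query wherever they disagree, at almost no change in its risk or query rate. Comparing a new policy with an old one is then expensive only when the new one saves many queries, and the total possible saving is bounded.

Our method, *Frugal Judge*, has three modules:

- *Even Trade* (Section 3) estimates risk differences by relocating queries.
- *Narrowing Gates* (Section 4) searches safely over all released models and thresholds.
- *Binary Ledger* (Section 5) keeps estimation errors from accumulating across updates.

Our contributions are as follows.

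- **Stronger safety under weaker assumptions.** We obtain marginal risk control at every step and high-probability conditional risk control uniformly over time. The learner may be order-dependent, unstable, or adversarial (Theorem 1).
- **A query guarantee.** The same judge makes $O(\epsilon^{-1/3}T^{2/3}\log^{5/3}(2T/\delta))$ excess queries, where $\delta$ is the failure probability. The bound does not depend on the number of updates or on the class from which the models come (Theorem 1).
- **Optimality.** For $\epsilon\le1/10$, every safe method needs $\Omega(\min\{T,\epsilon^{-1/3}T^{2/3}\})$ excess queries in the worst case (Theorem 2).

### 1.1 Related work

**Calibration under model updates.** CARE combines the jackknife+ (Barber et al., 2021) with permutation weights of the kind studied by Prinster et al. (2024). Conformal policy control (Prinster et al., 2026) also uses permutation weights, and Guo et al. (2026) give an asymptotic high-probability version. Rolling conformal prediction (Cheng et al., 2026) allows arbitrary sequential training and has marginal and time-uniform guarantees. It observes every label and loses a factor of two in general. None of these guarantees bounds the number of human queries.

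**Time-uniform risk control.** Xu et al. (2024) and Hultberg et al. (2026) control the risk of a fixed family of prediction sets at all times. Vishwakarma et al. (2024) do so for the false positive rate of a fixed score under human feedback. Yamada et al. (2025) also learn the score within a prescribed class. Here the models come from an unrestricted external learner.

**Labels only upon abstention.** Gangrade et al. (2021) trade mistakes against excess abstentions, relative to the best error-free classifier in a fixed class. Baharav et al. (2025) study the objective closest to ours. They obtain $\tilde O(\sqrt T)$ excess tests under an error constraint, assuming a logistic model. Skalse et al. (2026) obtain $O(T^{2/3})$ regret for an auxiliary reward on adversarial streams, with a fixed classifier and approximate time-averaged coverage. The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014). To our knowledge, it has not been attained with distribution-free safety at every step against a benchmark that follows an arbitrary learner.

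**Borrowed tools.** Estimating loss differences by playing the actions being compared is the idea behind local observability (Bartók et al., 2014). Abstaining where two classifiers disagree appears in Bousquet and Zhivotovskiy (2021). We also use policy elimination with a low-variance exploration distribution (Dudík et al., 2011a), doubly robust estimation (Dudík et al., 2011b), and multiplicative weights (Freund and Schapire, 1999). The ledger adapts the binary counter of Dwork et al. (2010) and Chan et al. (2011).

### 1.2 Problem setup

The data $Z_t=(X_t,Y_t)$ are i.i.d. from an unknown law $P$ on $\mathcal X\times\{0,1\}$. A *model* $M=(f,c)$ consists of a classifier $f:\mathcal X\to\{0,1\}$ and a confidence function $c:\mathcal X\to\mathbb R$. A *policy* $\pi$ assigns to each $x$ probabilities $\pi_0(x),\pi_1(x),\pi_\perp(x)$ of answering $0$, answering $1$, and escalating. All maps are measurable. We also write $\perp$ for the policy that always escalates. The loss, risk, and query rate of $\pi$ are
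$$
\ell_\pi(x,y)=\pi_{1-y}(x),\qquad r(\pi)=\mathbb E_{Z\sim P}\,\ell_\pi(Z),\qquad q(\pi)=\mathbb E_{Z\sim P}\,\pi_\perp(X).
$$

Step $t$ proceeds as follows.

1. A learner releases a model $M_t$.
2. The judge chooses $\pi_t$ using the released models, the past inputs and decisions, and the labels it has bought.
3. The input $X_t$ arrives, and the judge draws $D_t\in\{0,1,\perp\}$ from $\pi_t(X_t)$ with fresh randomness.
4. If $D_t=\perp$, a human reveals $Y_t$ and the final decision is $\hat Y_t=Y_t$. Otherwise $\hat Y_t=D_t$, and the judge sees no label.

Let $\mathcal F_{t-1}$ contain everything before $X_t$ arrives, including $M_t$, $\pi_t$, and all earlier labels. *Our only assumption on the learner is that $Z_t$ is independent of $\mathcal F_{t-1}$.*

The judge's prediction set is $\mathcal C_t=\{0,1\}$ if $D_t=\perp$, and $\mathcal C_t=\{D_t\}$ otherwise. Hence
$$
\mathbb P(Y_t\notin\mathcal C_t\mid\mathcal F_{t-1})=\mathbb P(\hat Y_t\ne Y_t\mid\mathcal F_{t-1})=r(\pi_t).
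$$

A *gate* of $(f,c)$ is a policy that answers $f(x)$ when $c(x)\in U$ and escalates otherwise. Here $U$ is $(\lambda,\infty)$, $[\lambda,\infty)$, $\mathbb R$, or $\emptyset$. Let $\Pi_t$ be the convex hull of all gates of $M_1,\dots,M_t$. The oracle query rate and the *excess queries* are
$$
q_t^*=\inf\{q(\pi):\pi\in\Pi_t,\ r(\pi)\le\epsilon\},\qquad
\mathrm{Exc}_T=\sum_{t=1}^T\big(\mathbf 1\{D_t=\perp\}-q_t^*\big).
$$
In particular, the oracle is at least as efficient as a perfectly calibrated threshold on the current model.

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only.

## 2 Frugal Judge: A framework for query-efficient risk control

Define the *vote* and the *doubt* of a policy by
$$
v_\pi=\pi_1-\pi_0,\qquad d_\pi=1-|v_\pi|=\pi_\perp+2\min\{\pi_0,\pi_1\}.
$$
The doubt is the probability that $\pi$ either escalates or, in effect, flips a fair coin. For $\alpha\in[0,1]$, the *thinned* policy is $\mathsf T_\alpha\pi=(1-\alpha)\pi+\alpha\perp$.

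**Proposition 1 (Risk decomposition).** *Let $\pi$ and $\sigma$ be policies.*

*(a) We have $2r(\pi)=1-q(\pi)-\mathbb E[v_\pi(X)(2Y-1)]$.*

*(b) For each $\beta\in[0,1]$, there is a unique policy $\pi^\beta$ with vote $v_\pi$ and escalation probability $\beta d_\pi$.*

*(c) Pointwise, $d_\pi$ is concave in $\pi$, and*
$$
d_{(\pi+\sigma)/2}\ge\tfrac12|v_\pi-v_\sigma|,\qquad d_{\mathsf T_\alpha\pi}\ge\max\{\alpha,d_\pi\}.
$$

The proof is in Appendix A. By (a), once the vote is fixed, the risk depends on how often we query but not on where. By (b), we may therefore spread queries in proportion to the doubt. By (c), for a mixture of two policies, this places queries wherever their votes disagree.

**Schedule.** The judge takes $\epsilon,\delta\in(0,1)$ as inputs and works in *epochs* $H\le t<2H$, for $H=1,2,4,\dots$. In epoch $H$, set
$$
L=\lceil8\log(2H/\delta)\rceil,\qquad
\theta=\min\Big\{2^j:j\in\mathbb Z,\ 2^j\ge\big(L^5/(\epsilon H)\big)^{1/3}\Big\}.\tag{1}
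$$
If $\theta>1/32$, the judge escalates throughout the epoch. Otherwise, (1) implies
$$
H\ge2^{15},\qquad \frac1\theta\le H^{1/3},\qquad \frac L{\theta^2}\le\frac H{32},\qquad \frac{\epsilon\theta}{3L}\ge\frac1H.\tag{2}
$$
The judge then runs *cycles* $b=1,2,\dots$ until the epoch ends, abandoning any unfinished work.

It maintains an *incumbent* policy $\sigma_b$ and a risk estimate $\hat r_b$, starting from $\sigma_0=\perp$ and $\hat r_0=0$. Cycle $b$ first finds $\sigma_b$ (Section 4) and then computes $\hat r_b$ (Section 5). The intended invariant is
$$
r(\sigma_b)\le(1+7\theta)\epsilon,\qquad|\hat r_b-r(\sigma_b)|\le\theta\epsilon.\tag{3}
$$

A cycle consists of *batches*: runs of consecutive steps whose length and policy are fixed at their start. Given the history at that start, the pairs $(Z_t,D_t)$ in a batch are i.i.d., whatever the learner does meanwhile. The proofs attach a *failure event* to each completed batch. We write $\kappa=4H^5e^{-L}$.

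## 3 Even Trade: Comparing policies by relocating queries

The routine $\mathrm{Compare}(\sigma,\mathcal V,\alpha,\Delta)$ estimates $r(\pi)-r(\sigma)$ for every $\pi$ in a finite set $\mathcal V$. It has three batches. Write $h_\pi=\frac12|v_\pi-v_\sigma|\in[0,1]$.

**Design: covering the disagreements.** Escalate for $k=\lceil L/(\alpha\epsilon)\rceil$ steps, obtaining $Z^1,\dots,Z^k$. For $j=1,\dots,k$, define a distribution $\mu_j$ on $\mathcal V$, a policy $\rho_j$, and gains $G_j$ by
$$
\mu_j(\pi)\propto\prod_{i<j}(1+G_i(\pi)),\qquad
\rho_j=\mathsf T_\alpha\Big(\sum_{\pi\in\mathcal V}\mu_j(\pi)\frac{\sigma+\pi}2\Big),\qquad
G_j(\pi)=\frac{\alpha\,\ell_\sigma(Z^j)\,h_\pi(X^j)}{d_{\rho_j}(X^j)}.
$$
Set $\rho=\frac1k\sum_j\rho_j$.

**Balance: preserving the query rate.** Play $\rho$ for $\lceil2L/(\epsilon\Delta^2)\rceil$ steps. Let $\hat q$ and $\hat m$ be the averages of $\rho_\perp$ and $2\min\{\rho_0,\rho_1\}$ over these inputs. Set $\beta=\hat q/(\hat q+\hat m)$.

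**Measure: estimating the differences.** Play $\rho^\beta$ for $\lceil400L/(\hat q\epsilon\Delta^2)\rceil$ steps. For $\pi\in\mathcal V$, let
$$
\phi=\ell_\pi-\ell_\sigma,\qquad\psi(x)=\sum_{y\in\{0,1\}}\sigma_y(x)\phi(x,y).
$$
Return the batch average $\hat\Gamma(\pi)$ of
$$
W_t=\psi(X_t)+\frac{\mathbf 1\{D_t=\perp\}}{\beta d_\rho(X_t)}\big(\phi(Z_t)-\psi(X_t)\big).\tag{4}
$$

A call is *admissible* if $1\le|\mathcal V|\le H^5$, $0<32\Delta\le\alpha\le1$, $r(\sigma)\le2\epsilon$, and
$$
q(\pi)\le q(\sigma),\qquad(1-\alpha)r(\pi)\le(1-4\Delta)\epsilon\qquad\text{for all }\pi\in\mathcal V\cup\{\sigma\}.
$$

**Lemma 1 (Safe comparison).** *In an admissible call, each batch fails with probability at most $\kappa$, given any history without an earlier failure. Let*
$$
N=\frac{L}{(q(\sigma)+\alpha)\,\epsilon\Delta^2}.
$$
*If no batch fails, then:*

*(a) Every policy played has risk at most $(1-\Delta)\epsilon$.*

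*(b) For all $\pi\in\mathcal V$, $|\hat\Gamma(\pi)-(r(\pi)-r(\sigma))|\le\Delta(r(\pi)+\epsilon)$.*

*(c) The call lasts $\asymp N$ steps, and over these steps $\sum_t(q(\pi_t)-q(\sigma))_+\lesssim\alpha N$.*

*Part (a) and the upper bounds in (c) also hold for a call that is cut short.*

The proof is in Appendix B.

## 4 Narrowing Gates: Safe search over models and thresholds

Suppose cycle $b$ starts at step $\tau_b$, and write $\sigma=\sigma_{b-1}$.

**Survey: building candidates from inputs.** Play $\mathsf T_{32\theta}\sigma$ for $L/\theta^2$ steps. Let $\tilde q(\pi)$ be the average of $\pi_\perp$ over these inputs. A *grid gate* is either $\perp$ or a gate of some $(f,c)\in\{M_1,\dots,M_{\tau_b}\}$ with $U=[c(x),\infty)$ for a surveyed input $x$. Let $\mathcal V$ consist of all policies
$$
\pi=wg+w'g'+(1-w-w')\perp\quad\text{with}\quad\tilde q(\pi)\le\tilde q(\sigma)-2\theta,\tag{5}
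$$
where $g,g'$ are grid gates, and $w,w'$ are nonnegative multiples of $\theta$ with $w+w'\le1$.

**Elimination: removing unsafe candidates.** For $\Delta=\frac1{32},\frac1{64},\dots,\theta$ in turn, run $\mathrm{Compare}(\sigma,\mathcal V\cup\{\sigma\},32\Delta,\Delta)$. After each call, retain in $\mathcal V$ only the policies with
$$
\hat r_{b-1}+\hat\Gamma(\pi)\le(1+3\Delta)\epsilon.
$$
All calls are made even if $\mathcal V$ is empty. Let $\sigma_b$ be a survivor with the smallest $\tilde q$, or $\sigma$ if none survives.

**Lemma 2 (Safe search).** *Suppose (3) holds for index $b-1$. The survey fails with conditional probability at most $\kappa$. As long as no batch fails, every call is admissible. If the search ends without a failure, then*
$$
r(\sigma_b)\le(1+7\theta)\epsilon,\qquad q(\sigma_b)\le\min\{q(\sigma_{b-1}),\ q^*_{\tau_b}+6\theta\}.
$$

The proof is in Appendix C.

## 5 Binary Ledger: Carrying calibration across updates

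The search already estimates $r(\sigma_b)$. Reusing that estimate, however, would add a new error in every cycle. Comparing every incumbent with $\perp$ would avoid this, but would use too many queries.

We instead let $2^{\nu(b)}$ be the largest power of two dividing $b$, and set $p(b)=b-2^{\nu(b)}$. Cycle $b$ ends by running
$$
\mathrm{Compare}\Big(\sigma_{p(b)},\{\sigma_b\},32\theta,\frac\theta{3L}\Big)
\quad\text{and setting}\quad
\hat r_b=\hat r_{p(b)}+\hat\Gamma(\sigma_b).\tag{6}
$$
Each estimate is now at most $L$ comparisons away from $r(\perp)=0$. Moreover, each drop in the incumbent's query rate is charged to at most $L$ comparisons. This completes the construction.

**Theorem 1 (Adaptive risk control with near-minimax queries).** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1)$ and*
$$
R_T=C\,\epsilon^{-1/3}\,T^{2/3}\log^{5/3}(2T/\delta).
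$$
*For every law $P$ and every learner, Frugal Judge satisfies:*

*(i) For every $t\ge1$, $\ \mathbb P(Y_t\notin\mathcal C_t)=\mathbb P(\hat Y_t\ne Y_t)\le\epsilon$.*

*(ii) With probability at least $1-\delta$, simultaneously for all $t,T\ge1$,*
$$
\mathbb P(\hat Y_t\ne Y_t\mid\mathcal F_{t-1})\le\epsilon\qquad\text{and}\qquad\mathrm{Exc}_T\le R_T.
$$

*(iii) For every $T\ge1$, $\ \mathbb E[\mathrm{Exc}_T]\le R_T$.*

The proof is in Appendix D. Part (i) is the guarantee of Zhang et al. (2026), now without their conditions on training and acquisition. Parts (ii) and (iii) have no counterpart there.

**Remark 1 (Acquisition and computation).** The judge never reruns the learner. Its number of model evaluations and arithmetic operations is polynomial in $T$. An active acquisition module may buy further labels by any rule, and the judge simply ignores them. These labels can only remove errors, and each adds one to the query count.

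## 6 Hard Floor: A matching lower bound

The next theorem applies to all judges, including those that use replays or unlimited computation.

**Theorem 2 (Query lower bound).** *Let $0<\epsilon\le1/10$ and $T\ge1$. There are a model $M$ and laws $P_0,P_1$, on an input space with three points, such that the following holds when $M_t=M$ for all $t$. Any judge with $\frac1T\sum_{t\le T}\mathbb P(\hat Y_t\ne Y_t)\le\epsilon$ under both laws satisfies, under at least one of them,*
$$
\mathbb E[\mathrm{Exc}_T]\ge\frac1{128}\min\big\{T,\ \epsilon^{-1/3}T^{2/3}\big\}.
$$

The proof is in Appendix E. Since $\mathrm{Exc}_T\le T$ always, Theorems 1 and 2 determine the minimax excess in both $T$ and $\epsilon\le1/10$, up to a factor $O(\log^{5/3}(2T))$.

**Remark 2 (CARE can have linear excess).** CARE excludes a label when its score exceeds calibration scores of total weight at least $1-\epsilon/2$. At the true label, the weights are the conditional probabilities that each point occupies the test slot. With a frozen model, all points are scored by the same function. The points whose scores exceed weight $1-\epsilon/2$ of the scores then have total weight at most $\epsilon/2$. So miscoverage is at most $\epsilon/2$, and CARE's gate errs only upon miscoverage.

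Now suppose $\mathbb P(f(X)\ne Y\mid X)=\epsilon$. The oracle never queries, while CARE can answer with probability at most $1/2$. Its expected excess is at least $T/2$.

## 7 Conclusion

For binary decisions, risk control at every step under arbitrary model updates has the same minimax excess query cost, up to logarithms, as average risk control for a frozen model.

The result concerns rates. The constants are large, and the judge escalates everything until $\epsilon H\ge2^{15}L^5$, so we claim no practical gain at the sample sizes studied by Zhang et al. (2026). Before that point, any rule with a per-step marginal guarantee may be used instead, without affecting parts (i) and (iii) of Theorem 1. The judge also randomizes and may use earlier models. We do not determine the optimal logarithmic factor. The case of more than two labels, where Proposition 1(a) is unavailable, also remains open.

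## Appendix A. Risk decomposition and standard inequalities

**Proof of Proposition 1.** We have $\pi_y+\pi_{1-y}=1-\pi_\perp$ and $\pi_y-\pi_{1-y}=(2y-1)v_\pi$. Subtracting and taking expectations proves (a).

A vote $v$ and an escalation probability $u\ge0$ determine $\pi_1=(1-u+v)/2$ and $\pi_0=(1-u-v)/2$. Both are nonnegative exactly when $u\le1-|v|$. This proves (b).

For (c), concavity holds because $v_\pi$ is linear in $\pi$. The first inequality follows from
$$
|v_\pi+v_\sigma|+|v_\pi-v_\sigma|=2\max\{|v_\pi|,|v_\sigma|\}\le2.
$$
The second follows from $d_{\mathsf T_\alpha\pi}=\alpha+(1-\alpha)d_\pi$. ∎

We use the following standard inequalities (Massart, 1990; Boucheron et al., 2013).

- **Bernstein.** Suppose $\operatorname{Var}W\le s$ and $|W-\mathbb EW|\le K$. With probability at least $1-2e^{-L}$, the average of $n$ i.i.d. copies is within $\sqrt{2sL/n}+2KL/(3n)$ of $\mathbb EW$.
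- **Hoeffding–Azuma.** A sum of $n$ adapted $[0,1]$-valued variables exceeds the sum of their conditional means by more than $u$ with probability at most $e^{-2u^2/n}$. The same holds for the lower tail.
- **Dvoretzky–Kiefer–Wolfowitz (DKW).** For $n$ i.i.d. real variables, the empirical and true probabilities of all half-lines differ by at most $\theta$, with probability at least $1-2e^{-2n\theta^2}$.
- **Pinsker.** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## Appendix B. Extended analysis of comparison

We prove Lemma 1. Each step conditions on the history at the start of its batch.

### Step 1. Exploration design

Say that the design batch fails unless
$$
\mathbb E_{Z\sim P}\Big[\frac{\ell_\sigma(Z)h_\pi(X)}{d_\rho(X)}\Big]\le10\epsilon\qquad\text{for all }\pi\in\mathcal V.\tag{7}
$$
Proposition 1(c) gives $d_{\rho_j}\ge\max\{\alpha,\sum_\pi\mu_j(\pi)h_\pi\}$. Hence
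$$
0\le G_j(\pi)\le1,\qquad\sum_\pi\mu_j(\pi)G_j(\pi)\le\alpha\ell_\sigma(Z^j).
$$
At update $j$, the sum of the unnormalized weights is multiplied by $1+\sum_\pi\mu_j(\pi)G_j(\pi)$. So for every $\pi$,
$$
\prod_{j\le k}(1+G_j(\pi))\le|\mathcal V|\prod_{j\le k}(1+\alpha\ell_\sigma(Z^j)).
$$
The product on the right has mean at most $e^{\alpha kr(\sigma)}$, and $|\mathcal V|\le H^5\le e^L$. By Markov's inequality, except with probability $e^{-L}$,
$$
\sum_j\log(1+G_j(\pi))\le\alpha kr(\sigma)+2L\qquad\text{for all }\pi.\tag{8}
$$

Let $\bar G_j(\pi)=\alpha\,\mathbb E_{Z\sim P}[\ell_\sigma h_\pi/d_{\rho_j}]$, the mean of $G_j(\pi)$ given $Z^1,\dots,Z^{j-1}$. Since $1/(1+u)\le1-u/2$ on $[0,1]$, the conditional mean of $1/(1+G_j(\pi))$ is at most $e^{-\bar G_j(\pi)/2}$. Therefore
$$
\mathbb E\prod_{j\le k}\frac{e^{\bar G_j(\pi)/2}}{1+G_j(\pi)}\le1.
$$
Apply Markov's inequality for each $\pi$ and combine with (8). Except with probability $(|\mathcal V|+1)e^{-L}\le\kappa$,
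$$
\tfrac12\sum_j\bar G_j(\pi)\le\alpha kr(\sigma)+3L\qquad\text{for all }\pi.
$$
Concavity of $d$ and convexity of $u\mapsto1/u$ give $1/d_\rho\le\frac1k\sum_j1/d_{\rho_j}$. The left side of (7) is then at most $2r(\sigma)+6L/(\alpha k)\le10\epsilon$.

### Step 2. Safe relocation

Write $q=q(\rho)$ and $m=\mathbb E[2\min\{\rho_0(X),\rho_1(X)\}]$. Admissibility and linearity give $r(\rho)\le(1-4\Delta)\epsilon$. Since $\min\{\rho_0,\rho_1\}\le\ell_\rho$, we have $m\le2\epsilon$.

Say that the balance batch fails unless
$$
|\hat q-q|\le\Delta(q+\epsilon),\qquad|\hat m-m|\le\Delta(m+\epsilon).\tag{9}
$$
For a $[0,1]$-valued variable with mean $s$, Bernstein's bound at this batch size is at most $\Delta\sqrt{s\epsilon}+\epsilon\Delta^2/3\le\Delta(s+\epsilon)$. The failure probability is thus at most $4e^{-L}\le\kappa$.

Let $\xi=q(\rho^\beta)-q=\beta m-(1-\beta)q$. Since $\beta\hat m=(1-\beta)\hat q$, (9) gives
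$$
|\xi|\le\Delta\big(\beta m+(1-\beta)q+\epsilon\big)=\Delta(2\beta m-\xi+\epsilon)\le\Delta(5\epsilon+|\xi|).
$$
As $\Delta\le1/32$, we get $|\xi|\le6\Delta\epsilon$. By Proposition 1(a),
$$
r(\rho^\beta)=r(\rho)-\xi/2\le(1-\Delta)\epsilon.
$$
The only policies played are $\perp$, $\rho$, and $\rho^\beta$. This proves (a).

### Step 3. Estimation error

Fix $\pi\in\mathcal V$. We have $\phi(x,0)-\phi(x,1)=v_\pi(x)-v_\sigma(x)$ and
$$
\phi(x,y)-\psi(x)=\sigma_\perp(x)\phi(x,y)+\ell_\sigma(x,y)\big(\phi(x,y)-\phi(x,1-y)\big).
$$
Also $\sigma_\perp\le2\rho_\perp\le2d_\rho$ and $|\phi|,|\psi|\le1$. It follows that
$$
|\phi-\psi|\le\min\{2,\ 2d_\rho|\phi|+2\ell_\sigma h_\pi\}.
$$
Given $Z_t$, the variable $W_t$ in (4) has mean $\phi(Z_t)$ and variance at most $(\phi-\psi)^2/(\beta d_\rho)$. Thus $\mathbb EW_t=r(\pi)-r(\sigma)$. Using $\mathbb E|\phi|\le r(\pi)+2\epsilon$ and (7),
$$
\mathbb EW_t^2\le\mathbb E|\phi|+\frac4\beta\Big(\mathbb E|\phi|+\mathbb E\frac{\ell_\sigma h_\pi}{d_\rho}\Big)\le\frac{50(r(\pi)+\epsilon)}\beta.
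$$
Since $d_\rho\ge\alpha$, we also have $|W_t-\mathbb EW_t|\le4/(\beta\alpha)\le1/(8\beta\Delta)$.

Because $\hat q+\hat m\le1$, we have $\beta\ge\hat q$. The batch therefore has at least $400L/(\beta\epsilon\Delta^2)$ steps, and Bernstein's bound is at most
$$
\frac\Delta2\sqrt{\epsilon(r(\pi)+\epsilon)}+\frac{\Delta\epsilon}{4800}\le\Delta(r(\pi)+\epsilon).
$$
Say that the measurement batch fails if (b) is false. By a union bound, this has probability at most $2|\mathcal V|e^{-L}\le\kappa$.

### Step 4. Duration and queries

We have $\max\{\alpha,q(\sigma)/2\}\le q\le q(\sigma)+\alpha$. By (9), $|\hat q-q|\le2\Delta\le q/16$. Hence $\hat q\asymp q(\sigma)+\alpha$, and the measurement batch lasts $\asymp N$ steps.

Since $q(\sigma)+\alpha\le2$, the balance batch lasts $\lesssim N$ steps. The design batch lasts
$$
k\le\frac{2L}{\alpha\epsilon}\le\frac{2\alpha L}{\epsilon\Delta^2}\le4\alpha N
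$$
steps. The quantity $(q(\pi_t)-q(\sigma))_+$ is at most $1$ during design and at most $\alpha+|\xi|\le2\alpha$ afterwards. This proves (c).

The bounds on each batch's risk, query rate, and length use only earlier batches. They therefore hold for interrupted calls too. ∎

## Appendix C. Extended analysis of search

We prove Lemma 2.

### Step 1. Candidates

Say that the survey fails unless
$$
|\tilde q(\pi)-q(\pi)|\le\theta\qquad\text{for all }\pi\in\Pi_{\tau_b}\cup\{\sigma\}.\tag{10}
$$
The fewer than $2H$ models involved are fixed before the surveyed inputs arrive. Apply DKW to each confidence function and Hoeffding's inequality to $\sigma_\perp$, then extend to mixtures by linearity. The failure probability is at most $4He^{-2L}\le\kappa$.

By (2), there are at most $H^2/8$ grid gates and at most $2H^{1/3}$ values for each weight. Thus $|\mathcal V\cup\{\sigma\}|\le H^5$. By (5) and (10), every candidate has $q(\pi)\le q(\sigma)$.

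### Step 2. Elimination

By (3), $r(\sigma)\le2\epsilon$. The first call has $\alpha=1$, so it is admissible.

After an admissible call with accuracy $\Delta\ge\theta$ and no failure, Lemma 1(b) and (3) give
$$
|\hat r_{b-1}+\hat\Gamma(\pi)-r(\pi)|\le\Delta(r(\pi)+2\epsilon).
$$
So every candidate with risk at most $\epsilon$ survives. Every survivor satisfies
$$
r(\pi)\le\frac{1+5\Delta}{1-\Delta}\,\epsilon\le(1+7\Delta)\epsilon,
$$
and $\sigma$ satisfies the same bound. The next call has accuracy $\Delta'=\Delta/2$. It is admissible because $(1-32\Delta')(1+14\Delta')\le1-4\Delta'$. The last call has $\Delta=\theta$, which gives $r(\sigma_b)\le(1+7\theta)\epsilon$.

### Step 3. Query rate

Step 1 gives $q(\sigma_b)\le q(\sigma)$. Now take any $\pi^\circ\in\Pi_{\tau_b}$ with $r(\pi^\circ)\le\epsilon$.

We may assume that $\pi^\circ$ mixes at most two gates. Indeed, the safe mixtures of the finitely many gates in $\pi^\circ$ form a simplex cut by one half-space. The linear function $q$ is minimized at a vertex of this polytope, and each vertex has at most two nonzero weights.

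Shrink each of the two gates to the grid gate whose threshold is the smallest surveyed confidence it accepts, or to $\perp$ if it accepts none. Round both weights down to multiples of $\theta$, and give the remaining weight to $\perp$. The resulting policy $\pi$ satisfies
$$
r(\pi)\le\epsilon,\qquad\tilde q(\pi)\le\tilde q(\pi^\circ)+2\theta\le q(\pi^\circ)+3\theta.
$$
If $\pi$ is a candidate, it survives, and $q(\sigma_b)\le\tilde q(\pi)+\theta\le q(\pi^\circ)+4\theta$. Otherwise the inequality in (5) fails, and
$$
q(\sigma_b)\le\tilde q(\sigma)+\theta<\tilde q(\pi)+3\theta\le q(\pi^\circ)+6\theta.
$$
Taking the infimum over $\pi^\circ$ completes the proof. ∎

## Appendix D. Extended analysis of risk and query control

We prove Theorem 1. In Steps 1–4, fix an epoch with $\theta\le1/32$.

### Step 1. The invariant

Let $\omega(b)$ be the number of ones in the binary expansion of $b$. Then $\omega(b)=\omega(p(b))+1$. Since $b\le H$, we have $\omega(b)\le\log_2(2H)\le L$.

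We claim that, as long as no batch fails, all calls are admissible, $q(\sigma_b)$ is nonincreasing, and
$$
r(\sigma_b)\le(1+7\theta)\epsilon,\qquad|\hat r_b-r(\sigma_b)|\le\omega(b)\theta\epsilon/L.
$$
These bounds imply (3), and they hold for $b=0$.

Suppose the claim holds for all smaller indices. Lemma 2 covers the search, the risk bound, and monotonicity. The call (6) is then admissible: we have $q(\sigma_b)\le q(\sigma_{p(b)})$, both risks are at most $(1+7\theta)\epsilon\le2\epsilon$, and $(1-32\theta)(1+7\theta)\le1-25\theta$. By Lemma 1(b), its error is at most $\frac\theta{3L}\cdot3\epsilon=\theta\epsilon/L$. Adding the error of $\hat r_{p(b)}$ proves the claim.

Call the epoch *good* if no batch fails. There are at most $H$ batches, and each is the first to fail with probability at most $\kappa$. Hence
$$
\mathbb P(\text{the epoch is not good})\le4H^6e^{-L}\le\frac\delta{64H^2}.\tag{11}
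$$

### Step 2. Risk control

In a good epoch, survey policies have risk at most $(1-25\theta)\epsilon$. Every other step lies in a call with $\Delta\ge\theta/(3L)$. Lemma 1(a) and (2) give
$$
r(\pi_t)\le\epsilon-1/H\qquad\text{throughout a good epoch}.\tag{12}
$$
By (11), for each $t$ in the epoch,
$$
\mathbb P(\hat Y_t\ne Y_t)=\mathbb E\,r(\pi_t)\le\epsilon-\frac1H+\frac\delta{64H^2}\le\epsilon.
$$
Epochs with $\theta>1/32$ have zero risk. This proves (i).

### Step 3. The cost of calibration

Suppose the epoch is good, and fix any step $T'$ in it. Let $B$ be the number of cycles started by $T'$. Let $I_b$ be the set of steps of cycle $b$ up to $T'$. Cycles $b<B$ are complete. Write
$$
q_b=q(\sigma_b),\qquad a_b=q_b+\theta,\qquad n_*=\frac{L^3}{\epsilon\theta^2},\qquad
\Lambda_b=\frac{L}{a_{b-1}\epsilon\theta^2}+\frac{n_*}{a_{p(b)}}.
$$
The sequence $a_b$ is nonincreasing and lies in $[\theta,2]$.

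By Lemma 1(c), the elimination call with accuracy $\Delta$ lasts $\lesssim L/(a_{b-1}\epsilon\Delta^2)$ steps. For a completed call with $\Delta=\theta$, this bound is tight up to a constant. The ledger call lasts $\lesssim n_*/a_{p(b)}$ steps, and this is also tight when the call is completed. The survey lasts at most $L/\theta^2\le2\Lambda_b$ steps. Summing the geometric series in $\Delta$ gives
$$
|I_b|\lesssim\Lambda_b\lesssim\frac{n_*}{a_{b-1}}\quad(b\le B),\qquad|I_b|\gtrsim\Lambda_b\quad(b<B).\tag{13}
$$

We next count queries in excess of the rate $q_{b-1}$. The survey contributes $\lesssim\theta\Lambda_b$. The elimination calls contribute $\lesssim\sum_\Delta L/(a_{b-1}\epsilon\Delta)\lesssim\theta\Lambda_b$. The ledger call contributes $\lesssim\theta\Lambda_b$, plus its length times $q_{p(b)}-q_{b-1}\ge0$. Thus
$$
\sum_{t\in I_b}(q(\pi_t)-q_{b-1})\lesssim\theta\Lambda_b+n_*\frac{q_{p(b)}-q_{b-1}}{a_{p(b)}}.\tag{14}
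$$
By (13), $\sum_{b<B}\theta\Lambda_b\lesssim\theta H$ and $\theta\Lambda_B\lesssim n_*$.

For the second term of (14), note that for $i\le j\le B-1$,
$$
\frac{q_i-q_j}{a_i}=1-\frac{a_j}{a_i}\le\log\frac{a_i}{a_j},\qquad\log\frac{a_0}{a_{B-1}}\le\log\frac2\theta\le L.\tag{15}
$$
The intervals $(p(b),b-1]$ with a given value of $\nu(b)$ are disjoint. So their terms $\log(a_{p(b)}/a_{b-1})$ sum to at most $L$. There are at most $L$ values of $\nu(b)$. Summing (14) yields
$$
\sum_{b\le B}\sum_{t\in I_b}(q(\pi_t)-q_{b-1})\lesssim\theta H+n_*L^2.\tag{16}
$$

### Step 4. The cost of delay

The sequence $q_t^*$ is nonincreasing. For $b\le B-2$ and $t\in I_b$, Lemma 2 applied to cycle $b+1$ gives
$$
q_t^*\ge q^*_{\tau_{b+1}}\ge q_{b+1}-6\theta.
$$
By (13) and (15),
$$
\sum_{b\le B-2}\sum_{t\in I_b}(q_{b-1}-q_t^*)\lesssim\theta H+n_*\sum_{b\le B-2}\log\frac{a_{b-1}}{a_{b+1}}\lesssim\theta H+n_*L.
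$$
Each of the at most two remaining cycles contributes at most $|I_b|q_{b-1}\lesssim n_*$. Add (16), and note that $n_*L^2=L^5/(\epsilon\theta^2)\le\theta H$ by (1). We obtain, for every $T'$ in a good epoch,
$$
\sum_{t=H}^{T'}(q(\pi_t)-q_t^*)\lesssim\theta H\le2\epsilon^{-1/3}H^{2/3}L^{5/3}.\tag{17}
$$

### Step 5. Combining the epochs

Regard every epoch with $\theta>1/32$ as good. Such an epoch also satisfies (17), since its sum is at most $H\le32\theta H$.

For $H\le T$, we have $L\le10\log(2T/\delta)$. The bounds (17) therefore sum over $H=1,2,4,\dots$ with $H\le T$ to
$$
O\big(\epsilon^{-1/3}T^{2/3}\log^{5/3}(2T/\delta)\big).
$$
By (11), epochs that are not good add at most $\sum_H\delta/(64H)\le1$ in expectation. Since $\mathbb P(D_t=\perp\mid\mathcal F_{t-1})=q(\pi_t)$, this proves (iii).

All epochs are good with probability at least $1-\delta/48$. By Hoeffding–Azuma and a union bound over $T$, with probability at least $1-\delta/2$,
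$$
\sum_{t\le T}\big(\mathbf 1\{D_t=\perp\}-q(\pi_t)\big)\le\sqrt{\tfrac T2\log(4T^2/\delta)}\qquad\text{for all }T.
$$
On the intersection of these two events, (12) and (17) prove (ii). ∎

## Appendix E. Extended analysis of the lower bound

We prove Theorem 2.

### Step 1. Two instances

Let $\gamma=\frac18\min\{1,(\epsilon T)^{-1/3}\}$. Take $\mathcal X=\{1,2,3\}$, $f\equiv0$, and $c(1)>c(2)>c(3)$. Write $\eta_i(x)=P_i(Y=1\mid X=x)$, and define the laws as follows.

| $x$ | Mass under both laws | $\eta_0(x)$ | $\eta_1(x)$ |
|---|---|---|---|
| $1$ | $1/2$ | $2\epsilon$ | $2\epsilon(1-4\gamma)$ |
| $2$ | $\gamma$ | $4\epsilon$ | $4\epsilon$ |
| $3$ | $1/2-\gamma$ | $1/2$ | $1/2$ |

Let the gate $g_0$ answer on $\{1\}$, and let $g_1$ answer on $\{1,2\}$. Under $P_i$, the gate $g_i$ has risk exactly $\epsilon$. Hence $q_t^*\le q(g_i)$.

### Step 2. The cost of deviating from the oracle

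Set $\lambda_0=1/(3\epsilon)$ and $\lambda_1=1/(5\epsilon)$. Since $\eta_i\le1/2$, any answer at $x$ is wrong with probability at least $\eta_i(x)$. So under $P_i$, every policy satisfies
$$
q(\pi)+\lambda_ir(\pi)\ge\mathbb E\big[\pi_\perp(X)+(1-\pi_\perp(X))\lambda_i\eta_i(X)\big],
$$
with equality for $g_i$.

At $x=1,2,3$, the values of $\lambda_0\eta_0$ are $2/3$, $4/3$, and at least $1$. The values of $\lambda_1\eta_1$ are at most $2/5$, exactly $4/5$, and at least $1$. Subtracting the equality for $g_i$ gives
$$
q(\pi)-q(g_i)+\lambda_i(r(\pi)-\epsilon)\ge
\begin{cases}\frac16\pi_\perp(1)+\frac\gamma3(1-\pi_\perp(2)),&i=0,\\[2pt]\frac\gamma5\pi_\perp(2),&i=1.\end{cases}
$$

Let $S$ be the number of queries at $x=1$ in the first $T$ steps. Let $V=\frac1T\sum_{t\le T}\pi_{t,\perp}(2)\in[0,1]$, and let $\mathcal E_i=\mathbb E_i[\mathrm{Exc}_T]$. Sum the last display over $t$, take expectations, and use the risk constraint. This gives
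$$
3\mathcal E_0\ge\mathbb E_0S+\gamma T(1-\mathbb E_0V),\qquad5\mathcal E_1\ge\gamma T\,\mathbb E_1V.\tag{18}
$$

### Step 3. Information

Include the judge's internal randomness in its transcript, so that $V$ is a function of the transcript. Only labels queried at $x=1$ distinguish the two laws. By the chain rule and the Bernoulli bound $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$, the divergence from the transcript law under $P_0$ to that under $P_1$ is
$$
\mathbb E_0S\cdot\mathrm{kl}(\eta_0(1),\eta_1(1))\le\mathbb E_0S\cdot\frac{(8\epsilon\gamma)^2}{0.8\,\epsilon}=80\epsilon\gamma^2\,\mathbb E_0S.
$$

If $\mathbb E_0S>1/(160\epsilon\gamma^2)$, then (18) gives $\mathcal E_0\ge1/(480\epsilon\gamma^2)\ge\gamma T$, because $\epsilon T\gamma^3\le1/512$.

Otherwise the divergence is at most $1/2$, and Pinsker's inequality gives $|\mathbb E_0V-\mathbb E_1V|\le1/2$. Then (18) yields $3\mathcal E_0+5\mathcal E_1\ge\gamma T/2$.

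In both cases,
$$
\max\{\mathcal E_0,\mathcal E_1\}\ge\frac{\gamma T}{16}=\frac1{128}\min\{T,\epsilon^{-1/3}T^{2/3}\}.\qquad∎
$$
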